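# Random Cuts and Adaptivity: How Many Rounds Does It Take to Choose a Local Loss?

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral methods learn a weighted automaton from a finite block of its Hankel matrix. Cutting random examples gives a suitable block when the target is well conditioned, while general methods grow the block one state at a time. We determine how much of this adaptivity is needed under arbitrary distributions. The answer is the Strahler number $d$ of the inputs, which is $1$ for strings and at most $1+\log_2 n$ for trees of size $n$. Every weighted tree automaton can be learned in polynomial time with $d$ rounds of queries, with no conditioning assumption. If there are pseudorandom functions in $\mathrm{NC}^1$, then $\Omega(d)$ rounds are necessary, whatever form the hypothesis takes. We also obtain the trade-off between rounds and time, a nearly tight bound for deterministic tree automata, and bounds for learners that must output operators.

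## 1. Introduction

Operator models give a common description of hidden Markov models, weighted automata and latent-variable grammars. Their appeal for learning is that the whole model is determined by a finite block of its Hankel matrix, from which it can be recovered by linear algebra (Hsu et al., 2009). Balle et al. (2012) recast this recovery as the minimization of a *local loss*. They also pointed out that someone has to choose the block, and they proposed to do so by cutting random examples into prefixes and suffixes.

Their rule fixes every entry to be measured before any entry is seen. Its guarantee, however, depends on the smallest eigenvalues of two covariance matrices, and these cannot be bounded in terms of the size of the target.

Query learning makes the opposite trade. The algorithm of Angluin (1987) needs no conditioning, and neither do its extensions to weights and trees (Sakakibara, 1990; Beimel et al., 2000; Habrard & Oncina, 2006; Marušić & Worrell, 2015). But these algorithms enlarge the block in response to counterexamples, which can take as many rounds as there are states. For exact identification of an $r$-state automaton, parallel time $\Omega(r/\log r)$ is unavoidable (Balcázar et al., 1996). Recent algorithms for low-rank sequence models are also adaptive (Kakade et al., 2023; Liu & Moitra, 2025; Golowich et al., 2025).

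We ask how many rounds are needed to predict well under an arbitrary distribution.

Our first contribution is an algorithm. On inputs of Strahler number $d$, it uses $k$ rounds and runs in time polynomial with exponent $O(\lceil d/k\rceil)$. The number of rounds does not depend on the number of states or on the accuracy. The algorithm minimizes a convex local loss separately for each test input.

Our second and main contribution is a matching lower bound. Under a standard cryptographic assumption, every learner needs an exponent of order $d/k$. Thus a non-adaptive choice of the block works for strings, but cannot work for general trees. To our knowledge, no lower bound on adaptivity was known for tree automata in the PAC model with queries.

Our third contribution concerns learners that must return an automaton. For strings of length $n$, we show that $1+\log_2 n$ rounds suffice. Using $o(\log n)$ rounds would either break the assumption or give unexpectedly good low-rank approximations of Hadamard matrices.

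The table summarizes the results for polynomial-time learners. All lower bounds use the cryptographic assumption.

| Inputs | Target | Hypothesis | Rounds |
|---|---|---|---|
| strings | weighted | any | $1$ |
| trees of Strahler number $d$ | weighted | any | $\Theta(d)$ |
| trees of size $n$ | weighted | any | $\Theta(\log n)$ |
| trees of size $n$ | deterministic | any | $\Omega(\log n/\log\log n)$ and $O(\log n)$ |
| strings of length $n$ | weighted | weighted automaton | $O(\log n)$, tight if Hadamard matrices are rigid |

## 2. Weighted Automata on Strings and Trees

### 2.1. Preliminaries and Notation

Let $\Sigma$ have $m$ symbols, each of arity $0$, $1$ or $2$. The size of a tree is its number of nodes. A *context* is a tree with one leaf replaced by a hole $\square$. We write $c[t]$ for substituting $t$ into the hole of $c$, and $cc'$ for the composition of contexts. Strings are trees without binary symbols.

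A *weighted automaton* with $r$ states assigns a vector in $\mathbb Q^r$ to each symbol of arity $0$, a linear map to each symbol of arity $1$, and a bilinear map to each symbol of arity $2$. Bottom-up evaluation gives a vector $\mu(t)$ for each tree and a matrix $M(c)$ for each context, with
$$\mu(c[t])=M(c)\mu(t),\qquad M(cc')=M(c)M(c').$$
The automaton computes $f(t)=\omega^\top\mu(t)$ for a final vector $\omega$.

The *Hankel matrix* of $f$ is $H_f(c,t)=f(c[t])$. Its rank is the least number of states of an automaton computing $f$ (Bozapalidis & Louscou-Bozapalidou, 1983).

The *Strahler number* of a leaf is $1$. A unary node has the number of its child. A binary node has the larger of its children's numbers, plus one if the two are equal. A tree of size $n$ has Strahler number at most $1+\log_2 n$.

The *spine* of a tree is the path from the root that always descends to a child of largest Strahler number, with ties broken to the left. Every subtree hanging off the spine has a smaller Strahler number than the whole tree.

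### 2.2. Learning in Rounds

Let $f$ have rank at most $r$. Let $\mathcal D$ be any distribution on trees of size at most $n$ and Strahler number at most $d$. A *$k$-round learner* receives these bounds and labelled examples from $\mathcal D$. It then submits $k$ successive batches of arbitrary trees and receives their exact values. With probability at least $1-\delta$, it must output a predictor $\hat f$ with
$$\Pr_{x\sim\mathcal D}[\hat f(x)\ne f(x)]\le\varepsilon .$$
Running time includes one evaluation of $\hat f$. We suppress polynomial factors in the bit length of the weights.

### 2.3. What Random Cuts Capture

A *piece* of a tree is a context obtained by taking a subtree and replacing one of its own subtrees, possibly all of it, by $\square$. The pieces of a string are its substrings.

Given $N$ examples, let $\mathcal U$ be the set of their subtrees and $\mathcal P$ the set of their pieces. Then $|\mathcal U|\le Nn$ and $|\mathcal P|\le Nn^2$.

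Fix an $r$-state automaton for $f$. A tree $x$ is *covered* if $\mu(t)\in\operatorname{span}\mu(\mathcal U)$ for every subtree $t$ of $x$, and $M(p)\in\operatorname{span}M(\mathcal P)$ for every piece $p$ of $x$. The next lemma is the usual closure argument (cf. Helmbold et al., 1990).

**Lemma 1.** *If $N\ge(4r^2+8\ln(1/\delta))/\varepsilon$, then with probability at least $1-\delta$ the uncovered trees have $\mathcal D$-mass at most $\varepsilon$.*

*Proof.* Reveal the examples one at a time. The uncovered mass never increases. An example not covered by its predecessors enlarges one of the two spans, which can happen at most $r+r^2\le N\varepsilon/2$ times.

Let $I_i=1$ if example $i$ is uncovered when it arrives, or if the uncovered mass is already at most $\varepsilon$. Given the past, $I_i=1$ with probability at least $\varepsilon$. If the final uncovered mass exceeds $\varepsilon$, then $\sum_iI_i\le N\varepsilon/2$. By the Chernoff bound, this has probability at most $e^{-N\varepsilon/8}\le\delta$. $\square$

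Coverage is weaker than having a basis. The sampled Hankel block may have rank far below $r$, and the equations defining the operators may have no solution.

## 3. Prediction via Loss Minimization

The convex loss of Balle et al. (2012) asks for operators with $HB_a\approx H_a$. We ask only for a sequence of states along the input at hand. Solving a convex program at prediction time is an idea of Liu & Moitra (2025) and Golowich et al. (2025). The loss below is an exact-data relative of the linear program in the latter paper.

Let $\mathcal V$ be any finite set of contexts, and let $t=e_\ell\cdots e_1[t_0]$ for contexts $e_i$. With rows indexed by $(v,p)\in\mathcal V\times\mathcal P$ and columns by $u\in\mathcal U$, define
$$H=\big(f(vp[u])\big),\qquad H_i=\big(f(vpe_i[u])\big),\qquad h_0=\big(f(vp[t_0])\big).$$
The *local loss of $t$* is
$$\mathcal L_t(z_0,\dots,z_\ell)=\|Hz_0-h_0\|^2+\sum_{i=1}^{\ell}\|Hz_i-H_iz_{i-1}\|^2. \tag{1}$$

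**Lemma 2.** *If $t$ is a subtree of a covered tree, then the minimum of (1) is zero. Every minimizer satisfies $(Hz_\ell)(v,\square)=f(v[t])$ for all $v\in\mathcal V$.*

*Proof.* Put $y_i=\sum_uz_i(u)\mu(u)$. Define residuals $\xi_0=y_0-\mu(t_0)$ and $\xi_i=y_i-M(e_i)y_{i-1}$. The loss vanishes exactly when
$$\omega^\top M(v)M(p)\,\xi_i=0\quad\text{for all } i,\ v\in\mathcal V,\ p\in\mathcal P. \tag{2}$$
Coverage of subtrees lets us choose $y_i=\mu(e_i\cdots e_1[t_0])$, which makes all residuals zero. So the minimum is zero.

Now take any minimizer. Telescoping gives
$$y_\ell-\mu(t)=\sum_{i=0}^{\ell}M(e_\ell\cdots e_{i+1})\,\xi_i .$$
Each $e_\ell\cdots e_{i+1}$ is a piece of the covered tree, so its matrix lies in $\operatorname{span}M(\mathcal P)$. By (2), $\omega^\top M(v)$ annihilates every term. Hence $(Hz_\ell)(v,\square)=\omega^\top M(v)y_\ell=f(v[t])$. $\square$

For a string, each $e_i$ is one symbol, so all the matrices can be queried in advance. For a tree, $e_i$ may contain a whole subtree of the test input, whose effect must itself be predicted. This recursion is the only source of adaptivity.

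## 4. Choosing the Local Loss in Few Rounds

Let $\mathcal U^+$ consist of $\mathcal U$ and all trees $a$, $a(u)$ and $a(u,u')$, where $a\in\Sigma$ has the appropriate arity and $u,u'\in\mathcal U$.

> **Algorithm 1** Iterated Random Cuts
>
> **Input:** $N$ examples and integers $d,k$. Set $g=\lceil d/k\rceil$ and $\mathcal V_1=\{\square\}$.
>
> **for** $j=1$ **to** $d$:
> 1. Request $f(vp[w])$ for all $v\in\mathcal V_j$, $p\in\mathcal P$, $w\in\mathcal U^+$.
> 2. Let $\mathcal C_j$ be the set of contexts $vp\,a(u,\square)$ and $vp\,a(\square,u)$ with $v\in\mathcal V_j$, $p\in\mathcal P$, $u\in\mathcal U$ and $a$ binary.
> 3. If $g$ divides $j$ or $j=d$, submit the pending requests as one round, and let $\mathcal V_{j+1}\subseteq\mathcal C_j$ index a row basis of $(f(c[u]))_{c\in\mathcal C_j,u\in\mathcal U}$. Otherwise let $\mathcal V_{j+1}=\mathcal C_j$.

**Theorem 3.** *For every $k\ge1$, weighted automata with $r$ states are learnable under every distribution in $k$ rounds, using $N=O((r^2+\log(1/\delta))/\varepsilon)$ examples and time $(mnN)^{O(\lceil d/k\rceil)}$.*

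*Proof.* Algorithm 1 uses $\lceil d/g\rceil\le k$ rounds. The matrix in step 3 consists of values requested in step 1. It is a Hankel block, so a row basis has at most $r$ elements. Between two such reductions, $|\mathcal V_j|$ grows by a factor of at most $2mN^2n^3$ per iteration. All sets therefore have size $(mnN)^{O(g)}$.

In both cases of step 3, we know coefficients $\beta$ such that
$$f(c[u])=\sum_{v\in\mathcal V_{j+1}}\beta_{c,v}\,f(v[u])\qquad(c\in\mathcal C_j,\ u\in\mathcal U). \tag{3}$$
Both sides are linear in $\mu(u)$. Thus (3) also holds when $u$ is any subtree of a covered tree $x$.

We define a procedure $\mathrm{Eval}(t,j)$ for subtrees $t$ of $x$ with Strahler number at most $d-j+1$. It returns $(f(v[t]))_{v\in\mathcal V_j}$.

Write $t=e_\ell\cdots e_1[t_0]$ along its spine, with $t_0$ a leaf and one spine node in each $e_i$. Take $\mathcal V=\mathcal V_j$ in (1). Step 1 supplies $H$, $h_0$, and $H_i$ for each unary $e_i$. If $e_i$ is $a(\square,t')$ or $a(t',\square)$, then every entry of $H_i$ has the form $f(c[t'])$ with $c\in\mathcal C_j$. Since $t'$ has smaller Strahler number than $t$, these entries follow from $\mathrm{Eval}(t',j+1)$ and (3). Minimizing (1) then gives the required values, by Lemma 2.

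The predictor is $\mathrm{Eval}(x,1)$. It solves at most $n$ linear systems and is correct on every covered tree. On such trees, the numbers passed between calls are values of $f$ on trees of size $O(dn)$, so their bit lengths are polynomial. On other trees we stop at the time bound. Lemma 1 completes the proof. $\square$

### 4.1. Recovering Operators

For strings, a logarithmic number of rounds yields an actual automaton. We use the cross formula of Oseledets & Tyrtyshnikov (2010) on a balanced tree of intervals, as in Ballani et al. (2013) and Savostyanov (2014). Coverage turns it into a distribution-free guarantee. In this subsection, juxtaposition is concatenation and $\square$ is the empty string.

**Theorem 4.** *Let $n$ be a power of two. On strings of length at most $n$, a polynomial-time learner with $1+\log_2n$ rounds can output a weighted automaton with at most $r(n+1)$ states.*

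*Proof.* Set $U_0=V_n=\{\square\}$. Process the dyadic intervals $(s,s']$ of length at least two, from longest to shortest, with one round for each length. For an interval with midpoint $t$, query the block $f(upp'v)$ with rows $(u,p)\in U_s\times\mathcal P$ and columns $(p',v)\in\mathcal P\times V_{s'}$. Let $H_t$ be a largest nonsingular submatrix, with row strings $U_t$ and column strings $V_t$. It has order at most $r$.

In a last round, query $T_{t,a}=f(U_{t-1}\,a\,V_t)$ for $a\in\Sigma\cup\{\square\}$. Pad $x$ with $\square$ to length $n$ and put
$$\hat f(x)=T_{1,x_1}H_1^{-1}T_{2,x_2}\cdots H_{n-1}^{-1}T_{n,x_n}.$$
This is an automaton with one layer of states per position. The padding is absorbed into the final weights.

Since $H_t$ has the rank of its block,
$$f(U_s\,pp'\,V_{s'})=f(U_s\,p\,V_t)\,H_t^{-1}\,f(U_t\,p'\,V_{s'})\qquad(p,p'\in\mathcal P).$$
Both sides are bilinear in $(M(p),M(p'))$. The identity therefore holds for any two substrings of a covered $x$. By induction on length, the factors of $\hat f(x)$ inside a dyadic interval $(s,s']$ multiply to $f(U_s\,x_{s+1}\cdots x_{s'}\,V_{s'})$. For $(0,n]$ this gives $\hat f(x)=f(x)$. Now apply Lemma 1. $\square$

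## 5. Lower Bounds

We use the following assumption. It holds, for example, if factoring or the decisional Diffie–Hellman problem is hard (Naor & Reingold, 2004).

**(PRF)** There is a family of pseudorandom functions $F:\{0,1\}^\lambda\to\{\pm1\}$, computable in $\mathrm{NC}^1$ and secure against oracle circuits of polynomial size.

**Theorem 5.** *Assume (PRF). Let $1\le k<d\le1+\frac12\log_3n$ and $g=\lfloor(d-1)/k\rfloor$. For large $n$, no polynomial-time learner with $k$ rounds and at most $n^g$ queries learns weighted automata with $n^{18}$ states over four symbols, on trees of size at most $n$ and Strahler number $d$, with $\varepsilon=\delta=1/10$. If $F$ is secure against size $\lambda^{O(\log\lambda)}$, the same holds for learners running in time $n^{O(\log n)}$.*

A learner running in time $n^a$ on this class, for an integer $a$, therefore needs more than $(d-1)/a$ rounds. Under the stronger security assumption, Theorems 3 and 5 show that the optimal time with $k<d$ rounds is $n^{\Theta(d/k)}$. In particular, non-adaptive learning on general trees takes time $n^{\Theta(\log n)}$.

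The construction starts from a known fact: an automaton can evaluate $F(u)$ on many copies of $u$ (Pitt & Warmuth, 1990; Kearns & Valiant, 1994). Queries normally defeat this by altering a single copy. We place the evaluations at the leaves of a tree of majority gates, and give each gate its own secret equality tests. Cancellation hides the tests at one level until the learner has found collisions for the levels above. The tests of different levels appear in different summands, so their costs in states add rather than multiply.

Deterministic automata cannot use cancellation, but nearly the same bound holds for them.

**Theorem 6.** *Assume (PRF). Every polynomial-time learner for deterministic bottom-up tree automata needs $\Omega(\log n/\log\log n)$ rounds on trees of size $n$, even when the automaton has size polynomial in $n$.*

The last result concerns the optimality of Theorem 4.

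**Theorem 7.** *Assume (PRF) and fix $\varepsilon=\delta\in(0,1/10)$. Suppose a polynomial-time learner for weighted automata on strings outputs a weighted automaton, and uses $o(\log n)$ rounds whenever $r$ is polynomial in $n$. Then for every $\gamma>0$ and infinitely many $\ell$, the Hadamard matrix $\big((-1)^{\langle x,y\rangle}\big)_{x,y\in\{0,1\}^\ell}$ agrees with a real matrix of rank at most $2^{\ell^\gamma}$ on at least a $1-3\varepsilon$ fraction of its entries.*

The approximations of this kind that we know have rank $2^{\Omega(\ell)}$ (Alman & Williams, 2017). Ruling out the conclusion is an open problem in matrix rigidity. The optimality of Theorem 4 therefore rests on a second hypothesis, which Theorems 5 and 6 do not need.

The three theorems are proved in Appendix A.

## 6. Conclusion

We have shown that: (1) random cuts and a per-input local loss learn every weighted automaton under every distribution, without conditioning assumptions; (2) under (PRF), the number of rounds needed is the Strahler number of the inputs, up to a constant factor; (3) deterministic tree automata need almost as many rounds; and (4) on strings, logarithmically many rounds suffice to recover operators, which is conditionally optimal.

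All results concern exact query values. It remains open to close the $\log\log n$ gap in Theorem 6 and to remove the rigidity hypothesis needed to apply Theorem 7.

## A. Technical Proofs

### A.1. Nested Equality Tests

The constructions share the following setting. An input of size at most $n$ is divided into *slots*, each holding a binary word of a common length. Certain pairs of slots are *links*. A link is *broken* if its two words differ.

Each slot is owned by a node of a *guide tree*, all of whose leaves have depth $\Delta$. The *span* $S_v$ is the set of links touching a slot owned by $v$ or by a descendant of $v$. Siblings will always have disjoint spans. Let $O_v$ be the set of links in $S_v$ that lie in no child's span. A node is *broken* if its span contains a broken link. There will be at most $n^2$ pairs $(v,e)$ with $e\in S_v$.

Fix a power of two $q\in[n^4,2n^4)$. For each pair $(v,e)$, choose as its *key* an independent, uniformly random $\mathbb F_2$-linear map from words to $\log_2q$ bits. The *test* $\chi_v(e)\in\{0,1\}$ equals $1$ when the two words of $e$ have the same image. Write $\chi_v(S)=\prod_{e\in S}\chi_v(e)$.

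A *collision* is a pair $(v,e)$ with $e$ broken and $\chi_v(e)=1$. For a fixed input, the pairs with $e$ broken are collisions independently, each with probability $1/q$.

Each node has a scalar or matrix value $Z_v$. In A.2 and A.4 the values have the following form.

**(F)** $Z_v$ is $\chi_v(O_v)$ times a sum of products. For each child $c$, every product contains exactly one of the factors $Z_c$ and $\chi_v(S_c)$. Its other factors involve no tests.

Let $Z_v^{(j)}$ be the value obtained when the tests at nodes of depth at least $j$ are replaced by exact equality tests. Call an input *masked* if the following holds for all keys: whenever an internal node $v$ has at most one broken child, $Z_v=Z_v^{(j)}$ for every $j>\operatorname{depth}(v)$.

**Lemma 8.** *Assume (F), and let $j+g\le\Delta$. Fix a masked input and the keys at depths less than $j$. Then*
$$\Pr\big[Z_{\rm root}\ne Z_{\rm root}^{(j+g)}\big]\le n^{-2g}.$$

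*Proof.* We first claim that if a broken node $v$ has nonzero value in either evaluation, then a link of $S_v$ has a collision at $v$ or at a descendant. If $O_v$ contains a broken link, this follows from the factor $\chi_v(O_v)$. Otherwise some child $c$ is broken. A nonzero product then has $\chi_v(S_c)=1$, which gives a collision, or has a nonzero value of $c$, and we use induction.

Say that a node *differs* if its values in the two evaluations differ. Let $v$ differ and have depth less than $j+g$. Its own tests agree in the two evaluations, so one of its products differs. This product contains the value of a differing child $c$, and it is nonzero in at least one evaluation.

Because the input is masked, $v$ has a broken child $c'\ne c$. The product contains $\chi_v(S_{c'})$ or the value of $c'$. In either case, using the claim, a link of $S_{c'}$ has a collision at depth at least $\operatorname{depth}(v)$.

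Start at the root and repeatedly move from $v$ to $c$. The spans $S_{c'}$ met along the way are disjoint. The steps at depths $j,\dots,j+g-1$ thus give $g$ distinct collisions at depths at least $j$. This has probability at most $(n^2/q)^g\le n^{-2g}$. $\square$

**The simulated run.** Let $kg\le\Delta$, and let $f^{(j)}$ be the target with $Z_{\rm root}^{(j)}$ in place of $Z_{\rm root}$. In the simulated run, round $i$ is answered using $f^{(ig)}$.

The examples will have no broken links, so they are independent of the keys. The queries of round $i$ are therefore independent of all keys at depths at least $(i-1)g$. By Lemma 8, each masked query is answered correctly except with probability $n^{-2g}$. If all answers are correct, the simulated run coincides with a real run. We always stop the learner at its time bound.

### A.2. Proof of Theorem 5

By Barrington (1989), there is $T=\lambda^{O(1)}$ with the following property. Each $F$ has a width-$5$ branching program $G$ that reads $T$ words of $\lambda$ bits in order, outputs $\pm1$, and satisfies $G(u,\dots,u)=F(u)$. Take $\lambda=n^{\Omega(1)}$ with $T\lambda\le\sqrt n/10$.

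**The target.** The alphabet has one leaf symbol, unary symbols $0$ and $1$, and a binary symbol $\bullet$. A slot is a chain of $\lambda$ unary symbols. The guide tree is the complete ternary tree of depth $\Delta=d-1$.

A guide leaf is a chain of $T$ slots above a leaf symbol. An internal node is one slot above $\bullet(\bullet(t_1,t_2),t_3)$, where the $t_i$ represent its children. Links join consecutive slots of a guide leaf, and join each internal slot to the top slots of its children. This shape has size at most $n$ and Strahler number $d$.

At a guide leaf, let $Z_v$ be $\chi_v(S_v)$ times the value of $G$ on its words, read from the bottom up. At an internal node with children $1,2,3$, write $\chi_i=\chi_v(S_i)$ and set
$$Z_v=\tfrac12\,\chi_v(O_v)\big(\chi_2\chi_3Z_1+\chi_1\chi_3Z_2+\chi_1\chi_2Z_3-Z_1Z_2Z_3\big). \tag{4}$$
Let $f=Z_{\rm root}$ on trees of this shape, and $f=0$ on all other trees. The distribution $\mathcal D$ puts one uniformly random word in every slot.

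*Claim 1: an unbroken node holding the word $u$ has value $F(u)$, and every input is masked.*

The first statement follows by induction, since $\frac12(3b-b^3)=b$ for $b=\pm1$. For the second, suppose children $2$ and $3$ of $v$ are unbroken. Their spans include their links to $v$, so both have value $b=F(u)$, where $u$ is the word of $v$. Then (4) becomes
$$Z_v=\tfrac12\chi_v(O_v)(Z_1+2\chi_1b-Z_1)=\chi_v(O_v)\,\chi_1\,b .$$
This involves only tests at $v$. The other cases are symmetric.

*Claim 2: $f$ has rank at most $n^{18}$.*

Group the nonzero rows of $H_f$ by the position $y$ of the hole in the shape. It suffices to bound, for each $y$, the rank of $f$ across the cut between the subtree at $y$ and the rest.

At most four links have bits on both sides of the cut. By (F), every monomial in the full expansion of $f$ contains exactly one test on each link. Hence $f$ is a sum of at most $(\Delta+1)^4$ terms, one for each choice of a test on every crossing link. Each term is the product of the chosen tests and a function $f'$. Here $f'$ is obtained from $f$ by setting the chosen tests to $1$ and the other tests on crossing links to $0$.

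Each chosen test has rank at most $q$, since it compares a partial hash from each side. In $f'$, every remaining test depends on one side only.

Let $v$ be the guide node containing $y$. In $f'$, the value $Z_v$ has rank at most $5$ if $v$ is a leaf, and at most $4$ otherwise. By (4), the value of its parent $w$ is $\alpha Z_v+\beta\chi_w(S_v)$, where $\alpha$ and $\beta$ depend only on the outside and $\chi_w(S_v)$ has rank at most one. The same applies at each further ancestor, so $f'$ has rank at most $\Delta+5$. For large $n$,
$$\operatorname{rank}H_f\le n(\Delta+1)^4q^4(\Delta+5)\le n^{18}.$$
The values of $f$ have $O(3^\Delta)$ bits. An automaton built from a largest nonsingular Hankel block therefore has weights of polynomial bit length.

**The reduction.** Given an oracle for $F$, choose the keys and carry out the simulated run. This does not require $G$. In $f^{(j)}$ with $j\le\Delta$, a broken guide leaf has value $0$ and an unbroken one has value $F(u)$. Finally, draw a fresh example and accept if the predictor is correct on it.

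If the oracle is pseudorandom, the simulated run differs from a real run with probability at most $n^g\cdot n^{-2g}\le1/n$. We then accept with probability at least $0.81-1/n$.

If the oracle is a random function, the fresh word is new except with probability $o(1)$. We then accept with probability at most $\frac12+o(1)$.

The reduction has polynomial overhead, so this contradicts the assumed security. $\square$

### A.3. Proof of Theorem 6

The automata below have at most $n^{16}$ states and $O(n)$ symbols. Suppose the learner takes time at most $n^g$ on them, for a constant integer $g$, and uses $k$ rounds. Put
$$t=\lceil\log_2^2n\rceil,\qquad b=2kt+1,\qquad \Delta=kg.$$
If $k\le c\log n/\log\log n$ for a small enough $c=c(g)>0$, then $b^\Delta\le\sqrt n$. We derive a contradiction in this case.

**The target.** Use the complete $b$-ary guide tree of depth $\Delta$, with $\lambda$, the guide leaves and the distribution as in A.2. An internal node is now a path of $b$ slots, with one child attached to each slot. Adjacent slots are linked. The tree has size at most $n$, and we tag each symbol with its position.

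The value of $v$ is $0$ if $\chi_v(O_v)=0$. Otherwise a guide leaf takes the value of $G$. An internal node takes the value held by more than half of its children, or $0$ if there is no such value.

We also give each link $k$ independent *budget tests*, numbered $1,\dots,k$. They are defined like the other tests, but their range has size $q'$, a power of two in $[6k,12k)$. Budget $j$ is *exceeded* if more than $(j-1)t$ links fail their $j$th budget test. A tree is accepted if it has the right shape, no budget is exceeded, and the root has value $1$.

A deterministic bottom-up automaton needs to store the position, the partial hashes of at most three links, $k$ capped failure counters, two vote counts, and constantly many further bits. For large $n$, the number of states is
$$O\big(n\,(q\,q'^{\,k})^3(kt+1)^kb^2\big)\le n^{16}.$$

**The simulation.** In round $i$, reject any query with more than $it$ broken links. On other queries, budgets $j>i$ cannot be exceeded. Check budgets $1,\dots,i$, and evaluate the root using exact tests at depths at least $ig$. As before, this needs only an oracle for $F$.

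The queries of round $i$ are independent of the keys of budget $i$, and of the main keys at depths at least $(i-1)g$. An answer can be wrong in two ways.

First, a query with more than $it$ broken links may not exceed budget $i$. Among any fixed $it+1$ of these links, at least $t+1$ must then pass the $i$th budget test. This has probability at most
$$\binom{it+1}{t+1}q'^{-(t+1)}\le(ek/q')^{t+1}\le2^{-t}.$$

Second, a query with at most $kt$ broken links may get the wrong root value. Suppose $O_v$ has no broken link, so all slots of $v$ hold one word $u$. Then $v$ is an unbroken guide leaf or has at least $kt+1$ unbroken children. In both cases it has value $F(u)$ in both evaluations.

A differing node of depth less than $ig$ must therefore have a collision in $O_v$ and a differing child. Following such children gives $g$ collisions at depths at least $(i-1)g$. This has probability at most $n^{-2g}$.

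The total probability of a wrong answer is at most $n^g(2^{-t}+n^{-2g})=o(1)$. The reduction of A.2 now contradicts (PRF). $\square$

### A.4. Proof of Theorem 7

Following Angluin & Kharitonov (1995), we use signatures to restrict the words a learner can usefully query. Stateless signatures that are unforgeable under chosen-message attack exist under (PRF) (Rompel, 1990).

Let $\Delta=\lfloor\log_2\lambda\rfloor$, and let $\ell=2^s-1$ be polynomial in $\lambda$. We choose $\ell$ at the end.

**Words.** A word consists of $2\ell+s$ records. Record $i$ contains:

- a nonce $\rho=(\rho_1,\dots,\rho_s)\in(\{0,1\}^\lambda)^s$;
- a bit $b_i$;
- a signature of $(\rho,i,b_i)$;
- the gate values of a circuit verifying that signature.

In order, the bits $b_i$ spell $x,y\in\{0,1\}^\ell$ and $c\in\{0,1\}^s$.

A word is *valid* if its nonces agree and all gate values describe accepting computations. Its *plaintext* is the integer with binary expansion $c\oplus(F(\rho_1),\dots,F(\rho_s))$, where $F$ is read as a bit and $\rho$ is the first nonce. A word is *genuine* if its plaintext equals the integer inner product $\langle x,y\rangle$.

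One constant-width pass can check a given gate in every record, or compare a given nonce bit across all records. Hence there is $T=\lambda^{O(1)}$, with exponent independent of $\ell$, for which two branching programs on $T$ words exist. The program $\mathrm{val}$ has constant width and computes validity when the words are equal. The program $\mathrm{dec}$ has width $O(\ell)$ and computes the plaintext when the words are equal.

**The target.** Lay out the complete binary guide tree of depth $\Delta$ from left to right. A guide leaf has $T$ slots, and an internal node has one slot between its two subtrees. Consecutive slots are linked. There are $\nu\le\lambda(T+1)$ slots, and the length $n$ is polynomial in $\lambda$.

Let $J$ be the upper shift matrix of order $\ell+1$, and put $B(z)=I-zJ$. The first row of $B(z)^{-1}$ is $(1,z,\dots,z^\ell)$. By interpolation, there is a rational vector $w$ with $e_1^\top B(z)^{-1}w=(-1)^z$ for $z=0,\dots,\ell$.

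At a guide leaf, set $Z_v=\chi_v(S_v)B(\mathrm{dec})^{-1}$. At an internal node with children $1,2$, set
$$Z_v=\chi_v(S_2)Z_1+\chi_v(S_1)Z_2-Z_1B_vZ_2,$$
where $B_v=B(\langle x,y\rangle)$ is computed from the word of $v$. This is a two-argument form of Newton's iteration for the matrix inverse. On strings of length $n$, define
$$f=\Big(\prod_{\text{guide leaves}}\mathrm{val}\Big)\,e_1^\top Z_{\rm root}\,w,$$
and let $f=0$ on other lengths. An example repeats one valid genuine word, with $x,y,\rho$ uniform. Its label is $(-1)^{\langle x,y\rangle}$.

*Claim 1: $f$ has rank at most $n^{12}$.*

Fix a cut. At most two links cross it. Remove their tests as in A.2, at the cost of a factor $(\Delta+1)^2q^2$. The product of the $\mathrm{val}$ programs has constant rank.

At the guide node containing the cut, $Z_v$ then factors as $P(\text{left})\,Q(\text{right})$ with inner dimension $O(\ell^2)$. This is because $\mathrm{dec}$ has width $O(\ell)$, and $\langle x,y\rangle$ has rank $O(\ell)$ across any cut.

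For an ancestor whose first child contains the cut, write
$$Z_v=Z_1\big(\chi_v(S_2)I-B_vZ_2\big)+\chi_v(S_1)Z_2 .$$
The matrices multiplying from the right depend only on the right side. So the inner dimension grows by at most $\ell+1$, and the other case is symmetric. Summing over cuts gives rank $O(n\Delta^2q^2(\ell^2+\Delta\ell))\le n^{12}$. Values, and hence weights, again have polynomial bit length.

*Claim 2: the simulated run agrees with a real run except with probability $o(1)$.*

Suppose every unbroken guide leaf of a query holds a genuine word. By induction, every unbroken node has value $B(\langle x,y\rangle)^{-1}$. If child $2$ of $v$ is unbroken, then $Z_2=B_v^{-1}$, and so $Z_v=\chi_v(S_1)B_v^{-1}$. The other case is symmetric. The query is therefore masked.

A query on which some $\mathrm{val}$ vanishes is always answered correctly. Any remaining query contains a word that is valid but not genuine. Unless two examples share a nonce, that word contains a forged signature. The simulated run takes polynomial time, so both events have negligible probability.

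Finally, $\Delta=\Theta(\log n)$ and $k=o(\log n)$, so $g=\lfloor\Delta/k\rfloor\to\infty$. The claim follows from Lemma 8 and a union bound over polynomially many queries.

**Extracting a low-rank matrix.** The simulated run needs only an oracle for $F$. Its output is correct on a fresh example with probability at least $1-2\varepsilon-o(1)$. By (PRF), this remains true when $F$ is a random function. In that case, up to negligible statistical distance, the string $c$ in the fresh example is uniform and independent of $x$, $y$, $\rho$ and the hypothesis.

By averaging, fix the hypothesis, $\rho$, $c$, the signing key and the signing coins so that the hypothesis equals $(-1)^{\langle x,y\rangle}$ on at least a $1-3\varepsilon$ fraction of pairs $(x,y)$.

The test string now consists of $2\nu$ segments, depending alternately on $x$ alone and on $y$ alone. The hypothesis has $W\le n^{O(1)}$ states. Summing over its states at the segment boundaries shows that its value, as a matrix in $(x,y)$, has rank at most $W^{2\nu}$. For large $\lambda$,
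$$W^{2\nu}\le2^{\lambda^2(T+1)}.$$
Choose the least $\ell=2^s-1$ with $\ell^\gamma\ge\lambda^2(T+1)$. This $\ell$ is polynomial in $\lambda$, as required. $\square$
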